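# Influence Maximization under a General Matroid Constraint in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many variants of influence maximization (IM) ask for seeds that are independent in a matroid. Huang et al. gave a $(1-1/e-\epsilon)$-approximation, RAMP, for this family. For constant $\epsilon$ and a matroid of rank $r$ on the nodes of a graph $(V,E)$, its time bound is $\tilde O(r|E|+r^2|V|)$. Recent work removed the dependence on $r$ for a cardinality constraint. We remove it for every matroid, under both the independent cascade and the linear threshold model. Our algorithm, SplitMax, achieves the same approximation in time $(|V|+|E|)\cdot\mathrm{poly}(\log|V|,1/\epsilon)$, plus a nearly linear number of the matroid operations that RAMP uses. It stores no collection of reverse reachable sets. It estimates the marginal gains of all nodes at once, by splitting a reverse search whenever the search enters a rarely visited part of the graph.

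## 1 Introduction

Influence maximization (IM) seeks seeds that maximize the expected spread of a cascade in a network [15]. In applications the seeds often serve several campaigns, rounds or communities, each with its own limits. Huang et al. [13] model these problems as IM under a general matroid constraint (IM-GM).

Their algorithm RAMP samples reverse reachable (RR) sets and then solves a coverage problem on the sample. Each step costs a factor of the rank $r$. The sample must be accurate for all bases, and the selection routine AMP may scan it once per selected element.

For a cardinality constraint, Seddighin [20] and Zhang [23] recently obtained nearly linear time. Zhang spends an $\epsilon$ fraction of the budget on random nodes, at which expensive reverse searches may stop. A matroid need not allow this.

**Example 1.** Suppose that all frequently visited nodes lie in one part of a partition matroid, of capacity one. The other $r-1$ parts contain nodes that each occur in about a $1/r$ fraction of the RR sets. Comparing these nodes by independent sampling takes $\Omega(r)$ RR sets. Each may traverse most of the graph, and only one of the frequent nodes can become a seed. ∎

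We propose SplitMax, which visits *every* node about once in expectation per run, however rare or frequent the node is in RR sets. Table 1 compares the resulting bounds.

**Table 1.** Time bounds for constant $\epsilon$, with $N=|V|+|E|$. Logarithmic factors and matroid operations are omitted.

| Instance | RAMP [13] | SplitMax |
|---|---|---|
| Any loopless matroid of rank $r$ on $V$ | $r\lvert E\rvert+r^2\lvert V\rvert$ | $N$ |
| $T$ campaigns with disjoint seed sets | $T\lvert V\rvert N$ | $TN$ |
| $T$ rounds with $k$ seeds each | $T^2k(\lvert E\rvert+k\lvert V\rvert)$ | $TN$ (IC), $T^2N$ (LT) |

Our contributions are as follows.

- We reduce IM-GM to $\mathrm{poly}(\log N,1/\epsilon)$ calls to an approximate gradient oracle (§4).
- We implement this oracle in nearly linear time under the independent cascade (IC) and linear threshold (LT) models (§5.1–5.3).
- We obtain a $(1-1/e-\epsilon)$-approximation in nearly linear time for every matroid, even if only some nodes may be seeds (Theorem 10, §5.4).

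The improvement is asymptotic. Our dependence on $1/\epsilon$ is a polynomial of much higher degree than RAMP's cubic one, and we report no experiments. We do not treat the blocking problem AdvIM of [13].

## 2 Preliminaries

### 2.1 Terminology and Notations

**Networks.** A network is a directed graph whose edges $(v,w)$ carry probabilities $p_{v,w}$. Under IC, edges are live independently with these probabilities. Under LT, each node $w$ independently chooses at most one in-neighbor as its *parent*, choosing $v$ with probability $p_{v,w}$, and the chosen edges are live. A seed set activates the nodes that it reaches by live paths [15].

We write $S\to v$ if a live path, possibly of length zero, leads from $S$ to $v$. Given a sink $t$, the *RR set* is $R=\{v:v\to t\}$, and $q_v=\Pr[v\in R]$. Under LT, $R$ is the walk from $t$ along parents, stopped at a node with no parent or at the first repetition.

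**Matroids.** The matroid $(U,\mathcal I)$ has $n=|U|$ elements and rank $r\ge1$. As in [13], we access it by two operations.

- An *incremental independence call* tests in time $\phi_i$ whether an element can be added to a growing independent set.
- An *exchange call* finds a symmetric exchange between two bases in time $\phi_e$.

Both take $O(1)$ time for partition matroids and $O(\log n)$ time for laminar matroids [12, 13]. Real arithmetic and uniform sampling have unit cost.

### 2.2 Problem Formulation

**Definition 1 (IM-GM).** The input is an IC or LT network $G=(V,E)$, node weights $c_v\ge0$, and a matroid on a set $U\subseteq V$. The goal is to maximize $\sigma(S)=\sum_v c_v\Pr[S\to v]$ over $S\in\mathcal I$.

Put $\kappa=\sum_vc_v$. As in [13], we are given a lower bound $\sigma^l>0$ on the optimum. For unit weights, $\sigma^l=1$ works. For error $\epsilon$ and failure probability $\delta$, let
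$$\lambda=\ln\frac{N\kappa}{\epsilon\,\delta\,\sigma^l}.$$
We write $\mathrm{poly}$ for a fixed polynomial in $\lambda/\epsilon$. We assume that $1/\epsilon\ge4$ is an integer.

**Reduction to one sink.** Add a sink $t$ to $G$. Give the edge $(v,t)$ probability $c_v/\kappa$ under LT and $\epsilon c_v/\kappa$ under IC. Under LT, $\Pr[S\to t]=\sigma(S)/\kappa$. Under IC, $\Pr[S\to t]$ lies between $(1-\epsilon)\epsilon\sigma(S)/\kappa$ and $\epsilon\sigma(S)/\kappa$, because $y-y^2/2\le1-\prod_j(1-p_j)\le y$ for $y=\sum_jp_j$.

Let $\mu=\epsilon\sigma^l/(4\kappa)$, and choose a power of two $\gamma_0\in(\epsilon\mu/2N,\epsilon\mu/N]$. Round all edge probabilities down to multiples of $\gamma_0$. This changes the probability of any event by at most $\epsilon\mu$. Call the result $H$, and put $\gamma=\gamma_0/3$. Define
$$f(S)=\Pr_H[R\cap S\neq\emptyset],\qquad \mathrm{OPT}=f(S^*)=\max_{S\in\mathcal I}f(S)\ge\mu .$$
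An approximation ratio for $f$ transfers to $\sigma$ with an additive loss of $O(\epsilon)$.

### 2.3 Representative Instances

**Revenue maximization.** Take $T$ disjoint copies of the graph, and give the nodes of copy $j$ the unit revenue of campaign $j$ as their weight.

**Multi-round IM.** Here a node counts if it is activated in at least one of $T$ independent rounds. Under IC, take $T$ copies of weight zero. Join the copies of each node by edges of probability one to a collector of weight one, which is not in $U$. The LT case needs a small change, given in §5.4.

### 2.4 Known Tools

**Fact A (swap rounding [6]).** Let $\mathbf x$ be an average of $k$ bases. With $O(kr)$ exchange calls and $O(kn)$ further time, one can sample a base $S$ such that $\mathbb E f(S)\ge F(\mathbf x)$ for every submodular $f$ with multilinear extension $F$.

**Fact B ([3, Theorem 3.2]).** In an IC network, let $C_s$ be the set of edges on live paths from a node $s$, and let $X$ be a node set with $s\notin X$. Conditioned on $s\not\to X$, any two decreasing functions of $C_s$ are nonnegatively correlated.

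**Fact C ([19]).** The empirical distribution function of $K$ independent samples is uniformly within $\zeta$ of the true one with probability at least $1-2e^{-2K\zeta^2}$.

## 3 Related Work

**Influence maximization.** RR sets are due to Borgs et al. [4]. The closest work to ours is RAMP [13], whose expected time for a general matroid with set of bases $\mathcal B$ is
$$O\!\left(\frac{(\ln|\mathcal B|+\ln\frac1\delta)\,\kappa}{\epsilon^2\max_{S\in\mathcal I}\sigma(S)}\Big(EPT+\frac r\epsilon EPS\Big)+\frac{(r\phi_e+n\phi_i)\ln\kappa}{\epsilon}\right).$$
Here $EPT$ and $EPS$ are the expected cost and size of an RR set. The budget-independent algorithms [20, 23] are for a cardinality constraint.

**Submodular maximization.** Continuous greedy [5] attains $1-1/e$ for any matroid. Terao [21] attains $1-1/e-\epsilon$ with nearly linearly many value and independence queries. Answering each value query by a separate pass over the graph would still take quadratic time. If only independence queries are available, our rounding step can be replaced by that of Kobayashi and Terao [17], which makes $\tilde O_\epsilon(r^{3/2})$ queries.

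Our selection routine combines known ideas: the concave Poisson relaxation [8], decreasing thresholds [1], and random batches [2] whose sampling probability grows slowly [7].

**Rare events and percolation.** Our splitting rule is a form of the RESTART method [22]. We learn its parameters in stages, in the spirit of [14]. Feng, Fu and Guo [9] approximate a single connection probability in a directed network in time $\tilde O(|V||E|/\epsilon^2)$.

Lemmas 4 and 8 are approximate directed relatives of the gluing inequality conjectured by Kozma and Nitzan [18], which is now proved for undirected graphs (see [11]). We do not use that proof. Lemma 4 uses an argument of Khas'minskii [16]. The ratio $1-1/e$ is optimal under IC unless P = NP [10].

## 4 Element Selection

### 4.1 Overview

**Limitation of AMP.** AMP updates its marginal gains after every selected element. It can do so because it holds an explicit RR collection. We will obtain gains only by a pass over the whole network, so we must select many elements per pass.

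**Our proposal.** For $\mathbf x\in[0,1]^U$, write $\mathbf x(R)=\sum_{v\in R\cap U}x_v$ and define
$$\Phi(\mathbf x)=\mathbb E\big[1-e^{-\mathbf x(R)}\big],\qquad g_u(\mathbf x)=\partial_u\Phi(\mathbf x)=\mathbb E\big[\mathbb 1\{u\in R\}\,e^{-\mathbf x(R)}\big].$$
The function $\Phi$ is concave and $\Phi\le F$. Each $g_u$ is nonincreasing, and $g_u(\mathbf x+\epsilon\mathbf 1_u)=e^{-\epsilon}g_u(\mathbf x)$.

Call $\mathbf x$ *feasible* if it is $\epsilon$ times a sum of at most $1/\epsilon$ indicator vectors of independent sets. By Fact A, $\Phi(\mathbf x)\le\mathrm{OPT}$ for feasible $\mathbf x$.

We do not need relative estimates of the gradient. The following weaker guarantee suffices.

**Definition 2 (gradient oracle).** Let $b_u\le g_u$ and $h_u\ge0$, for $u\in U$, be nonincreasing functions of $\mathbf x$, where $h_u$ does not depend on $x_u$. Suppose that for all feasible $\mathbf x$,
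$$\sum_{u\in S^*}b_u(\mathbf x)\ge \mathrm{OPT}-\Phi(\mathbf x)-5\epsilon\,\mathrm{OPT},\tag{1}$$
$$\sum_{u\in U}(1-e^{-x_u})\,h_u(\mathbf x)\le\omega\,\mathrm{OPT}.\tag{2}$$
A *gradient oracle with slack $\omega$* takes a feasible $\mathbf x$ and, using fresh randomness, returns a vector $\hat g$. The answer is *valid* if $b_u(\mathbf x)\le\hat g_u\le g_u(\mathbf x)+h_u(\mathbf x)$ for all $u$.

The functions $b_u$ and $h_u$ appear only in the analysis.

### 4.2 Batched Threshold Search

The *thresholds* are $1,(1+\epsilon)^{-1},(1+\epsilon)^{-2},\dots$, ending with the first that is at most $\epsilon\mu/r$. Let $\theta_{-1}=0$ and $\theta_k=(1+\epsilon)^{k-K}$ for $0\le k\le K$. Here $K$ is the least integer for which $\theta_0\le\epsilon^2\mu/(2n)$.

**Algorithm 1: Scan$(\mathbf x)$**

1. Set $B\gets\emptyset$.
2. For each threshold $\tau$, in decreasing order (a *phase*):
   1. Set $C\gets U\setminus B$. Give each $u\in C$ an independent uniform time $\xi_u\in(0,1]$.
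   2. For $k=0,\dots,K$ (a *round*):
      - Query the oracle at $\mathbf x+\epsilon\mathbf 1_B$, and delete from $C$ every $u$ with $\hat g_u<\tau$.
      - Consider the $u\in C$ with $\xi_u\in(\theta_{k-1},\theta_k]$ in order of time. If $B\cup\{u\}\in\mathcal I$, add $u$ to $B$ with label $\tau_u=\tau$.
3. Return $B$.

Scan has $Q=O((\lambda/\epsilon)^2)$ rounds in total. We set $\omega=\epsilon^2/(2Q)$.

An element may lose its marginal gain in the very round in which it is selected. Because the $\theta_k$ grow slowly, this affects only about an $\epsilon$ fraction of the selections. All proofs are in Appendix A.

**Lemma 1.** Suppose that the oracle always answers validly and that $\mathbf x$ is a feasible point built from fewer than $1/\epsilon$ sets. Let $\mathbf x'=\mathbf x+\epsilon\mathbf 1_B$ and $L=\sum_{u\in B}\tau_u$. There is a random variable $L^-\in[0,L]$ such that

- (a) $L\ge\mathrm{OPT}-\Phi(\mathbf x')-7\epsilon\,\mathrm{OPT}$;
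- (b) $\Phi(\mathbf x')-\Phi(\mathbf x)\ge\epsilon e^{-\epsilon}(L-L^-)-\epsilon^2\,\mathrm{OPT}$;
- (c) $\mathbb E L^-\le\epsilon\,\mathbb EL+\epsilon\,\mathrm{OPT}$.

### 4.3 Putting It Together

A *trial* starts from $\mathbf x_0=\mathbf 0$. For $i=1,\dots,1/\epsilon$, it sets $B_i=\mathrm{Scan}(\mathbf x_{i-1})$ and $\mathbf x_i=\mathbf x_{i-1}+\epsilon\mathbf 1_{B_i}$. It then extends each $B_i$ to a base and applies swap rounding to the average of these bases.

**Theorem 2.** Suppose that each oracle answer is valid with probability at least $1-\epsilon^2/Q$. Then a trial returns a base $S$ with $\mathbb Ef(S)\ge(1-1/e-20\epsilon)\mathrm{OPT}$. It makes $Q/\epsilon$ oracle calls and takes $(n+n\phi_i+r\phi_e)\cdot\mathrm{poly}$ further time.

## 5 RR Set Generation by Splitting

This section constructs the oracle. We first estimate all the probabilities $q_u$ at once (§5.1). We then obtain gradients under LT (§5.2) and IC (§5.3), and state the main theorem (§5.4).

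### 5.1 Split

**Normal form.** Consider a network of size $O(N)$ with sink $t$. Assume that each positive probability in it, including under LT that of having no parent, is at least $\gamma$. We add auxiliary nodes so that every edge has probability at least $1/4$.

- Under IC, replace an edge by a path of $O(\log\frac1\gamma)$ edges whose probabilities are at least $1/2$ and have the right product.
- Under LT, write the choice of a parent as a chain of binary choices. If one of them has probabilities $(p,1-p)$ with $0<p<1/4$, take its second option with probability $1/2$. Otherwise pass to a new node that makes the choice $(2p,1-2p)$, and repeat.

The new size is $N'=O(N\log\frac1\gamma)$, and live reachability among the original nodes has the same law. The event $w\in R$ is independent of the edges entering $w$. Hence
$$q_v\ge q_w/4\quad\text{for every edge }(v,w).\tag{3}$$

**Levels.** A map $\ell$ from the nodes to $\{0,\dots,J\}$ is *$J$-valid* if, for every node $v$,
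$$q_v\le2^{-\ell(v)},\qquad\text{and}\qquad q_v\ge2^{-\ell(v)}/4\ \text{ whenever }\ell(v)<J.$$
In particular, $\ell(t)=0$.

**The search.** A state of the reverse search consists of a processed set $X$ and a frontier, initially $\emptyset$ and $\{t\}$. The *current node* is a frontier node of highest level, with ties broken by a fixed rule. Its level is the *level of the state*.

A step reveals the edges entering the current node, moves that node to $X$, and adds the newly discovered nodes to the frontier. Each node of $R$ is current exactly once. By (3) and validity, a step raises the level by at most 4.

**Algorithm 2: Split**

1. Start one *particle* of *tier* 0 at the initial state.
2. Let each particle take independent steps. It disappears when its search ends. When it moves from level $a$ to level $b$:
   - if $b$ is smaller than its tier, discard it;
   - if $b>a$, create at its new state $2^{i-a-1}$ children of tier $i$, for each $i=a+1,\dots,b$.

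A *visit* to $u$ is a surviving or newly created particle at a state whose current node is $u$. Each visit earns a *credit* $\chi\in[\omega',1]$, where $\omega'>0$ is a parameter. Under IC we use only $\chi=1$. Under LT, the credit may depend on the walk so far and on an independent random object drawn once per run.

Let $m_u$ be the expected credit earned at $u$ by one ordinary search without splitting, counting zero if $u\notin R$. Thus $m_u\ge\omega'q_u$, and $m_u=q_u$ when $\chi=1$. The output of Split is
$$Z_u=2^{-\ell(u)}\sum_{\text{visits to }u}\chi .$$

**Why the variance is small.** A particle at level $m$ represents probability mass $2^{-m}$. It must therefore be unlikely to reach a much rarer node. Because the search takes the highest level first, its whole frontier consists of nodes with $q_w\ge2^{-m}/4$ when $m<J$. The next two lemmas then give the required bound.

**Lemma 3 (LT).** The walk started at $w$ visits $u$ with probability at most $q_u/q_w$.

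**Lemma 4 (IC).** Let $\theta\in(0,1]$ and $W=\{w:q_w\ge\theta\}$. For every node $u$ and every integer $L\ge1$,
$$\Pr[u\to W]\le 3Lq_u/\theta+|W|\,2^{-L}.$$

**Lemma 5.** Let $\ell$ be $J$-valid. Then $\mathbb EZ_u=m_u$ and $\mathbb EZ_u^2\le\beta\,2^{-\ell(u)}m_u$, where $\beta=O((J+1)^2(J+\log N'))$. Apart from computing credits, a run takes expected time $O(N'\log N')$.

Split can learn its own levels, one level at a time. This gives our basic estimator.

**Theorem 6.** Suppose that credits can be maintained in $O(\log N')$ time per step, after $O(N')$ preparation per run. In worst-case time $(N/\omega')\cdot\mathrm{poly}$, we can compute numbers $\hat m_u$ such that
$$(1-\epsilon)m_u-\gamma\le\hat m_u\le m_u,\qquad \hat m_u\ge0,$$
for all $u$. The failure probability can be made $e^{-\mathrm{poly}}$.

### 5.2 Gradients under LT

Form $H_{\mathbf x}$ by adding a node $s$ with no parent. Each $v\in U$ chooses $s$ with probability $1-e^{-x_v}$, and otherwise chooses as in $H$. In this network,
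$$\Pr[s\in R]=\Phi(\mathbf x),\qquad \Pr[u\in R,\ s\notin R]=g_u(\mathbf x).$$

A particle at $u$ may be discarded before it learns whether its walk would reach $s$. We therefore complete its walk separately. At the start of a run, draw an independent parent for every node. A visit to $u$ *escapes* unless these pointers lead from $u$ to $s$ without meeting the processed set $X$. Its credit is $1$ if it escapes and $\omega$ otherwise.

**Lemma 7.** Under LT, Theorem 6 with these credits is a gradient oracle with slack $\omega$. It takes time $N\cdot\mathrm{poly}$ and fails with probability at most $\epsilon^2/Q$.

### 5.3 Gradients under IC

Now form $H_{\mathbf x}$ by adding a source $s$ and, for each $v\in U$, an edge $(s,v)$ of probability $1-e^{-x_v}$. Let $\Gamma=\{v:s\to v\}$. Define
$$D_u(\Gamma)=\Pr[u\to t\text{ in }H-\Gamma],$$
with value zero if $u$ or $t$ lies in $\Gamma$. Given $\Gamma$, the edges with tails outside $\Gamma$ keep their original law. Hence
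$$\Pr[u\in R,\ s\notin R\mid\Gamma]=D_u(\Gamma),\qquad g_u(\mathbf x)=\mathbb ED_u(\Gamma).$$

Theorem 6 estimates all $D_u(\Gamma)$ for one sampled $\Gamma$. The difficulty is that $D_u(\Gamma)$ may have a heavy upper tail, which a few samples would miss. We show that these tails can be ignored for the purpose of optimization, although a different rare event is discarded for each $u$. Put
$$L_r=1+\lfloor\log_2r\rfloor,\qquad\rho=\frac{\epsilon}{8L_r(1+8L_r/\epsilon)^{12}} .$$

**Lemma 8 (truncation).** Consider an IC network with sink $t$ and a source $s$ without in-edges. Let $O$ be a set of at most $r$ nodes other than $s$. For $u\in O$, let $\mathcal A_u$ be a family of node sets that is closed under taking subsets and satisfies $\Pr[\Gamma\in\mathcal A_u]\le\rho$. Then
$$\sum_{u\in O}\Pr[u\in R,\ s\notin R,\ \Gamma\notin\mathcal A_u]\ \ge\ \Pr[O\to t]-\Pr[s\to t]-2\epsilon\max\{\Pr[O\to t],\Pr[s\to t]\}.$$

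**The oracle.** Choose $\zeta\in[\epsilon\rho/4,\epsilon\rho/2]$ with $1/\zeta$ an integer. Sample $K'=\zeta^{-2}\lceil\ln(4nQ/\epsilon^2)\rceil$ independent copies of $\Gamma$. For each copy, estimate all $D_u(\Gamma)$ by Theorem 6. For each $u$, replace its $\zeta K'$ largest estimates by zero, and let $\hat g_u$ be the average of the resulting $K'$ numbers.

**Lemma 9.** Under IC, this procedure is a gradient oracle with $h_u=0$. It takes time $N\cdot\mathrm{poly}$ and fails with probability at most $\epsilon^2/Q$.

### 5.4 SplitMax and Its Time Complexity

SplitMax runs $\lceil\epsilon^{-1}\ln(2/\delta)\rceil$ independent trials and returns the base with the largest estimated value. To evaluate a base $S$, it attaches $s$ to every node of $S$ with probability one, as their parent in the LT case. Then $q_s=f(S)$, which Theorem 6 estimates.

**Theorem 10 (main theorem).** For every IM-GM instance under IC or LT, SplitMax, run with $\epsilon$ divided by a suitable constant, returns $S\in\mathcal I$ such that
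$$\sigma(S)\ge(1-1/e-\epsilon)\max_{S'\in\mathcal I}\sigma(S')$$
with probability at least $1-\delta$. Its worst-case running time is
$$\big(|V|+|E|+n\phi_i+r\phi_e\big)\cdot\mathrm{poly}(\lambda/\epsilon).$$

**Corollary 11.** The same guarantee holds for revenue maximization under IC or LT, and for multi-round IM under IC, in time $TN\cdot\mathrm{poly}$. For multi-round IM under LT, it holds in time $T^2N\cdot\mathrm{poly}$. Here $\lambda$ is computed for the network of $T$ copies.

## 6 Conclusions

Under both standard diffusion models, the guarantee of RAMP can be achieved without its polynomial dependence on the rank. Two questions remain. The first is whether the dependence on $\epsilon$ can approach that known for a cardinality constraint. The second is whether blocking objectives such as AdvIM also admit nearly linear time.

## A Proofs

### A.1 Proofs for Results in Section 4

**Proof of Lemma 1.**

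*(a)* Fix a threshold $\tau$. An element $u\in S^*$ with $b_u(\mathbf x')\ge\tau$ is never deleted in phase $\tau$, because every query point is at most $\mathbf x'$. So $B$ spans $u$ at the end of that phase. As $S^*$ is independent,
$$|\{v\in B:\tau_v\ge\tau\}|\ge|\{u\in S^*:b_u(\mathbf x')\ge\tau\}|.$$
Thus $L$ is at least the sum of the values $b_u(\mathbf x')\le1$ over $u\in S^*$, each rounded down to a threshold or replaced by zero if there is none. This gives
$$L\ge\frac1{1+\epsilon}\sum_{u\in S^*}b_u(\mathbf x')-\epsilon\mu,$$
and (a) follows from (1).

*(b)* Call a selected element $u$ *good* if $g_u(\mathbf y)+h_u(\mathbf y)\ge e^{-\epsilon}\tau_u$, where $\mathbf y$ is the point at the end of its round. Otherwise call it *bad*. Let $L^-$ be the sum of the bad labels.

Suppose that a round adds the set $Y$ and ends at $\mathbf y$. By concavity, it increases $\Phi$ by at least $\epsilon\sum_{u\in Y}g_u(\mathbf y)$. For $u\in Y$ we have $1-e^{-y_u}\ge\epsilon/2$, so (2) gives $\epsilon\sum_{u\in Y}h_u(\mathbf y)\le2\omega\,\mathrm{OPT}$. Summing over the $Q$ rounds proves (b).

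*(c)* Fix a phase, its initial state and an element $u\notin B$. Also fix the oracle's randomness and all times except $\xi_u$. Define a *reference run* in which $u$ is subject to deletion but is never considered for selection. The actual run agrees with it until time $\xi_u$.

If $u$ is deleted in round 0, it is not selected. Otherwise let $k^*$ be the last round in which $u$ survives the deletion step of the reference run. Let $a\le\theta_{k^*}$ be the supremum of the times up to $\theta_{k^*}$ at which $u$ could be added to the reference set, with $a=0$ if there is none. Then $u$ is selected with probability exactly $a$.

Suppose that $u$ is selected in a round $k<k^*$. Let $\mathbf y'$ be the point at the end of round $k$ in the reference run. Since $u$ survives the next query there, $g_u(\mathbf y')+h_u(\mathbf y')\ge\tau$.

Within a round, an element is added exactly when it is not spanned by the initial $B$ together with the elements considered before it. Considering $u$ only enlarges these spans. So the actual end point satisfies $\mathbf y\le\mathbf y'+\epsilon\mathbf 1_u$, and
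$$g_u(\mathbf y)+h_u(\mathbf y)\ge e^{-\epsilon}g_u(\mathbf y')+h_u(\mathbf y')\ge e^{-\epsilon}\tau .$$

Hence $u$ can be bad only if $\xi_u\in(\theta_{k^*-1},a]$. This event has probability at most $\epsilon a+\theta_0$. Multiply by $\tau$ and sum over elements and phases. The thresholds sum to at most $2/\epsilon$, so
$$\mathbb EL^-\le\epsilon\,\mathbb EL+2n\theta_0/\epsilon\le\epsilon\,\mathbb EL+\epsilon\mu.\qquad∎$$

**Proof of Theorem 2.** Consider an idealized trial in which every invalid answer is replaced by the true gradient, which is valid. It differs from the real trial with probability at most $\epsilon$.

Let $d_i=\mathrm{OPT}-\Phi(\mathbf x_i)\in[0,\mathrm{OPT}]$, and let $L_i,L_i^-$ refer to the $i$-th scan. Parts (a) and (b) of Lemma 1 give
$$(1+\epsilon)d_i\le d_{i-1}+9\epsilon^2\mathrm{OPT}+\epsilon L_i^- .$$
Therefore
$$d_{1/\epsilon}\le(1+\epsilon)^{-1/\epsilon}\mathrm{OPT}+9\epsilon\,\mathrm{OPT}+\epsilon\sum_iL_i^-.$$

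Summing (b) over the scans gives $\epsilon\sum_i(L_i-L_i^-)\le3\,\mathrm{OPT}$. By (c),
$$(1-\epsilon)\,\mathbb EL_i^-\le\epsilon\,\mathbb E[L_i-L_i^-]+\epsilon\,\mathrm{OPT}.$$
Together these give $\epsilon\sum_i\mathbb EL_i^-\le8\epsilon\,\mathrm{OPT}$.

Since $(1+\epsilon)^{-1/\epsilon}\le1/e+\epsilon$, the real trial has $\mathbb E\Phi(\mathbf x_{1/\epsilon})\ge(1-1/e-20\epsilon)\mathrm{OPT}$. Extending the sets to bases does not decrease $F\ge\Phi$, so Fact A gives the claimed value. The time bound follows by counting rounds. ∎

### A.2 Proofs for Results in Section 5.1

**Proof of Lemma 3.** The weight of a simple path of parent choices is the product of its probabilities. The probability that the walk from $v$ visits $v'$ is the total weight of the simple paths from $v$ to $v'$.

Take a simple path $P$ from $t$ to $w$ and a simple path $P'$ from $w$ to $u$. Let $z$ be the first node of $P$ that lies on $P'$. Split both paths at $z$, as $P=P_1P_2$ and $P'=P_1'P_2'$. Then $\pi=P_1P_2'$ is a simple path from $t$ to $u$, and $P_1'$ meets $\pi$ only at $z$. The tuple $(\pi,P_1',P_2)$ determines $(P,P')$ and has the same product of weights.

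For fixed $z$, the possible paths $P_2$ have total weight at most 1. For fixed $\pi$, the possible paths $P_1'$ also have total weight at most 1, because they describe disjoint ways for the walk from $w$ to hit $\pi$ for the first time. Summing over $\pi$ gives $q_w\Pr[\text{the walk from }w\text{ visits }u]\le q_u$. ∎

**Proof of Lemma 4.** Explore *forward* from $u$, revealing the out-edges of one frontier node at a time. After $i$ steps, let $X_i$ be the processed set and $\mathcal F_i$ the revealed information. The martingale $P_i=\Pr[u\to t\mid\mathcal F_i]$ equals the probability that the frontier reaches $t$ avoiding $X_i$.

Put $a=\theta/(3L)$. Stop at the first time $i^*$ at which $P_i\ge a$ or the frontier is empty. The node $t$ is never processed, since its discovery makes $P_i=1$. By optional stopping, $\Pr[P_{i^*}\ge a]\le q_u/a$.

Fix $w\in W$. Let $d_i$ be the probability that $w\to t$ in the network with $X_i$ deleted, and let $M_i=\Pr[\{u,w\}\to t\mid\mathcal F_i]$. Then $M_i$ is a martingale, $d_i$ is nonincreasing, and
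$$d_i\le M_i\le d_i+P_i .$$
For $i<i^*$, we have two bounds.

- First, $d_i-d_{i+1}\le P_i<a$, because a path destroyed in this step passes through a frontier node.
- Second, $\mathbb E[d_{i^*}\mid\mathcal F_i]\ge M_i-P_i\ge d_i-a$.

By Markov's inequality, from any stopping time $d$ drops by a further $2a$ with conditional probability at most $1/2$. When the total drop first reaches $3aj$, it is less than $3aj+a$. By induction on $j$,
$$\Pr[d_0-d_{i^*}\ge3aL]\le2^{-L}.$$

If $u\to w$ and $P_{i^*}<a$, the exploration has finished and has processed $w$. Then $d_0-d_{i^*}=q_w\ge\theta=3aL$. A union bound over $w\in W$ completes the proof. ∎

**Proof of Lemma 5.** The *family* of a particle at a given state consists of that particle from then on and all descendants created at its later steps.

*Counting.* Fix a trajectory from that state, with probability $P$, minimum level $m$ and final level $b$. If $m$ is below the particle's tier, no family member completes the trajectory. Otherwise, for $m\le i\le b$, the expected number of members of tier at most $i$ that complete it is $P\,2^{i-m}$.

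This follows by induction on the length of the trajectory.

- An upward step from level $a$ multiplies the count $2^{a-m}$ by $1+\sum_{j=a+1}^i2^{j-a-1}=2^{i-a}$, for each $i>a$.
- A downward step removes the tiers above the new level.
- At a new minimum only the original particle can survive, since all its descendants have tier above the old minimum.

For the initial particle, $m=0$. So a trajectory ending at $u$ is followed by $P\,2^{\ell(u)}$ particles in expectation, and $\mathbb EZ_u=m_u$.

*Time.* Each node $v$ has $2^{\ell(v)}q_v\le1$ visits in expectation. Traverse the tree of particles depth first, keep the frontier in a balanced search tree, and undo changes on backtracking. A visit to $v$ costs $O((1+\deg^{in}v)\log N')$. This gives the time bound.

*One family.* Consider a state of level $m<J$. Every frontier node $w$ has $q_w\ge2^{-m}/4$. To reach $u$ from this state, the search needs a live path from $u$ to the frontier along unrevealed edges. Apply Lemma 3 under LT, or Lemma 4 with $L=J+\lceil\log_2N'\rceil$ under IC. In both cases the probability of reaching $u$ is at most
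$$12L\,2^mq_u+2^{-J}.$$

Now classify the trajectories to $u$ from an arbitrary state by their minimum level $m\le\ell(u)$. By the counting step, the class $m=\ell(u)$ contributes at most one expected visit to $u$. For $m<\ell(u)$, apply the bound above at the first state of level $m$. That class contributes at most
$$2^{\ell(u)-m}\big(12L\,2^mq_u+2^{-J}\big)\le12L+1 .$$
Hence every family has at most $D=(J+1)(12L+1)$ expected visits to $u$.

*Second moment.* Condition on the random object used by the credits, and let $Y=2^{\ell(u)}Z_u$. A trajectory visits $u$ at most once. So two distinct visits to $u$ are separated at a unique splitting step. They lie in the families of two of the at most 16 particles present after that step, and at least one of these two is a new child.

Given the past, the families at a splitting step are independent. Bound the credit in the other families by their number of visits. The expected sum of $\chi\chi'$ over unordered pairs of visits is then at most
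$$15D\cdot\mathbb E\sum_{\text{children }c}(\text{credit at }u\text{ in the family of }c).$$
Tiers strictly increase from parent to child, so a visit lies in the families of at most $J$ children. Therefore $\mathbb EY^2\le(1+30JD)\,\mathbb EY$. Averaging over the random object proves the lemma with $\beta=1+30JD$. ∎

**Proof of Theorem 6.** Suppose first that $J$-valid levels are known. We have $2^{-\ell(u)}\le4(q_u+2^{-J})$ and $q_u\le m_u/\omega'$. So Lemma 5 gives
$$\mathrm{Var}\,Z_u\le(4\beta/\omega')(m_u+2^{-J})^2.$$

For an accuracy $\epsilon'$, average a group of $\lceil40\beta/(\omega'\epsilon'^2)\rceil$ runs. By Chebyshev's inequality, the error for a given $u$ is at most $\epsilon'(m_u+2^{-J})$ with probability at least $0.9$. Abort the group, returning zeros, if it exceeds ten times the bound on its expected time. It is still accurate with probability at least $0.8$. Coordinatewise medians of $\mathrm{poly}$ groups are accurate for all $u$, except with probability $e^{-\mathrm{poly}}$.

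To find levels, start from the $0$-valid map $\ell\equiv0$. Given $j$-valid levels, apply the procedure above with $\chi=1$ and $\epsilon'=1/16$. It estimates $q_v$ within $2^{-j}/8$ for every node of level $j$. Raise such a node to level $j+1$ exactly when its estimate is at most $\frac38\,2^{-j}$. Raised nodes have $q_v\le2^{-j-1}$, and the other nodes of level $j$ have $q_v\ge2^{-j}/4$. So the new map is $(j+1)$-valid.

Continue to $J=\lceil\log_2(1/\gamma)\rceil=O(\lambda)$. Finally, estimate $m_u$ with $\epsilon'=\epsilon/3$, subtract $\epsilon\gamma/3$, divide by $1+\epsilon/3$, and replace negative values by zero. ∎

### A.3 Proofs for Results in Sections 5.2–5.4

**Proof of Lemma 7.** For feasible $\mathbf x$, each positive probability in $H_{\mathbf x}$ is at least $\gamma$. We work in its normal form.

The independent pointers at unprocessed nodes have the same law as the continuation of the walk. So, given the walk up to $u$, the probability of escaping equals the conditional probability that $s\notin R$. Writing $q_u(\mathbf x)$ for $q_u$ in $H_{\mathbf x}$, we get
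$$g_u(\mathbf x)\le m_u\le g_u(\mathbf x)+\omega q_u(\mathbf x).$$
Take $b_u=(1-\epsilon)g_u-\gamma$ and $h_u=\omega q_u$. The answer of Theorem 6 is then valid.

The function $q_u(\mathbf x)$ is nonincreasing and does not depend on $x_u$. Decomposing the event $s\in R$ by the node that chooses $s$ gives
$$\sum_u(1-e^{-x_u})q_u(\mathbf x)=\Phi(\mathbf x)\le\mathrm{OPT},$$
which is (2). Also,
$$\sum_{u\in S^*}g_u(\mathbf x)\ge\mathbb E\big[\mathbb 1\{R\cap S^*\ne\emptyset\}e^{-\mathbf x(R)}\big]\ge\mathrm{OPT}-\Phi(\mathbf x).$$
With $r\gamma\le\epsilon\mu$, this gives (1).

It remains to compute the credits. The nodes whose pointers lead to $s$ form a tree rooted at $s$. A visit to $u$ fails to escape exactly when $u$ is in this tree and has no proper ancestor in $X$. Number the tree in preorder. When one of its nodes enters or leaves $X$, add $1$ or $-1$ on the interval of its proper descendants. A Fenwick tree supports these updates and point queries in $O(\log N')$ time. ∎

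The proof of Lemma 8 rests on the following decoupling inequality. Outside an exceptional event, it bounds the joint probability of an event about $R$ and an event about $C_s$ by a multiple of their product. The exceptional event is the same for all choices of the two events.

**Lemma 12.** Consider an IC network with sink $t$, a source $s\neq t$ without in-edges, and all edge probabilities less than 1. On a possibly enlarged probability space there is a random variable $Y\ge0$ with the following properties. For every $a>0$, every node $u$, and every decreasing event $A$ determined by the set of nodes that $s$ reaches through a specified subset of the edges,
$$\Pr[u\in R,\ s\notin R,\ A,\ Y\le a]\le e^a\,\Pr[u\in R,\ s\notin R]\,\Pr[A],\tag{4}$$
$$\Pr[s\notin R,\ Y>a]\le\frac{\Pr[s\to t]}{e^{a/12}-1}.\tag{5}$$

*Proof.* Replace each edge by parallel edges of probability at most $1/2$, so that the probability that one of them is live is unchanged. Fact B applies to parallel edges, as one sees by subdividing them. The event $A$ is a decreasing event determined by $C_s$.

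Start with $R_0=\{t\}$. At step $i$, reveal the first unrevealed edge $e=(v,w)$ with $w\in R_i$ and $v\notin R_i$, and add $v$ if $e$ is live. When no such edge remains, $R_i=R$. With $\mathcal F_i$ the revealed information, define the martingales
$$k_i=\Pr[s\notin R\mid\mathcal F_i],\quad\alpha_i=\Pr[u\in R,\ s\notin R\mid\mathcal F_i],\quad z_i=\Pr[A,\ s\notin R\mid\mathcal F_i].$$
Put $y_i=\mathrm{Var}(k_{i+1}\mid\mathcal F_i)/k_i^2$, with $y_i=0$ if $k_i=0$. Let $Y=\sum_iy_i$. It does not depend on $u$ or $A$.

Fix a step with $k_i>0$, and let $p$ be the probability of $e$. Use superscripts 0 and 1 for the next values when $e$ is not live and live, respectively. Put $\eta=k^1/k^0$. We claim that
$$\eta z^0\le z^1\le z^0,\qquad\alpha^1\ge\eta\alpha^0.\tag{6}$$

Let $\Pr'$ refer to the network with $e$ and all revealed edges deleted. In that network, put $\mathcal E=\{s\not\to R_i\}$ and $\mathcal D=\{s\not\to v\}$. The event $s\notin R$ equals $\mathcal E$ if $e$ is not live, and equals $\mathcal E\cap\mathcal D$ if $e$ is live. On these events, the deleted edges do not affect $C_s$. Thus
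$$k^0={\Pr}'[\mathcal E],\quad k^1={\Pr}'[\mathcal E\mathcal D],\quad z^0={\Pr}'[A\mathcal E],\quad z^1={\Pr}'[A\mathcal E\mathcal D],$$
$$\alpha^0={\Pr}'[u\to R_i,\ \mathcal E],\qquad\alpha^1\ge{\Pr}'[u\to R_i,\ \mathcal E\mathcal D].$$

On $\mathcal E$, a live path from $u$ to $R_i$ avoids every node reached from $s$. So its conditional probability given $C_s$ is a decreasing function of $C_s$. The events $A$ and $\mathcal D$ are decreasing as well. Fact B, conditioned on $\mathcal E$, now gives (6).

Since $k_i/k^0=1-p+p\eta$, (6) implies $\alpha_i\ge\alpha^0k_i/k^0$ and $z_i\ge z^0k_i/k^0$. Therefore
$$\begin{aligned}\mathbb E[\alpha_{i+1}z_{i+1}\mid\mathcal F_i]&=\alpha_iz_i+p(1-p)(\alpha^0-\alpha^1)(z^0-z^1)\\&\le\alpha_iz_i+p(1-p)(1-\eta)^2\alpha^0z^0\\&\le(1+y_i)\,\alpha_iz_i .\end{aligned}$$
So $\alpha_iz_i\exp(-\sum_{j<i}y_j)$ is a supermartingale. At the end, $\alpha$ is the indicator of $\{u\in R,\ s\notin R\}$, and $Y$ is determined by the revealed edges. Hence
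$$\mathbb E\big[\mathbb 1\{u\in R,\ s\notin R,\ A\}\,e^{-Y}\big]\le\alpha_0z_0,$$
which gives (4).

For (5), the ratio $\xi=k_{i+1}/k_i$ has conditional mean 1 and is at most $1/(1-p)\le2$. Consequently,
$$\mathbb E[\sqrt\xi\mid\mathcal F_i]=1-\tfrac12\,\mathbb E[(1-\sqrt\xi)^2\mid\mathcal F_i]\le1-\frac{y_i}{2(1+\sqrt2)^2}\le e^{-y_i/12}.$$
So $\sqrt{k_i}\exp(\sum_{j<i}y_j/12)$ is a supermartingale, and $\mathbb E[\mathbb 1\{s\notin R\}e^{Y/12}]\le1$. Subtracting $\Pr[s\notin R]$ gives
$$\mathbb E\big[\mathbb 1\{s\notin R\}(e^{Y/12}-1)\big]\le\Pr[s\to t].$$
Markov's inequality yields (5). ∎

**Proof of Lemma 8.** Let $\nu=|R\cap O|$, and define
$$\mathrm{loss}=\mathbb E\Big[\frac{\mathbb 1\{\nu\ge1,\ s\notin R\}}{\nu}\sum_{u\in R\cap O}\mathbb 1\{\Gamma\in\mathcal A_u\}\Big].$$
Give each $u\in R\cap O$ weight $1/\nu\le1$. This shows that the sum in the lemma is at least
$$\Pr[\nu\ge1,\ s\notin R]-\mathrm{loss}\ \ge\ \Pr[O\to t]-\Pr[s\to t]-\mathrm{loss}.$$
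Let $\rho'=\max_u\Pr[\Gamma\in\mathcal A_u]$. We show that, for every $a>0$,
$$\mathrm{loss}\le L_r\Big(8e^a\rho'\Pr[O\to t]+\frac{4(\Pr[s\to t]+\Pr[O\to t])}{e^{a/12}-1}\Big).\tag{7}$$
Both sides are continuous in the edge probabilities, so we may assume that these are less than 1.

Split the loss into the $L_r$ classes $2^i\le\nu<2^{i+1}$. For class $i$, put $\pi=2^{-i-1}$. Add an independent edge $(s,u)$ of probability $\pi$ for each $u\in O$, and write $\Pr^+$ for the enlarged network. The set $R\cap O$ is unchanged. We continue to define $\Gamma$ by the original edges only.

Given an original configuration in class $i$ with $s\notin R$, the source stays outside $R$ with probability $(1-\pi)^\nu\ge1/4$. Also $1/\nu\le2\pi$ in this class. Take $Y$ from Lemma 12 for the enlarged network, and distinguish $Y\le a$ from $Y>a$. The contribution of class $i$ is at most
$$8\pi\sum_{u\in O}{\Pr}^+[u\in R,\ s\notin R,\ \Gamma\in\mathcal A_u,\ Y\le a]+4\,{\Pr}^+[s\notin R,\ Y>a].$$

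By (4), the first term is at most
$$8e^a\rho'\,\pi\sum_{u\in O}{\Pr}^+[u\in R,\ s\notin R]\le8e^a\rho'\,\mathbb E[\nu\pi(1-\pi)^\nu]\le8e^a\rho'\Pr[O\to t].$$
For the second term, use (5) and $\Pr^+[s\to t]\le\Pr[s\to t]+\Pr[O\to t]$. Summing over the classes proves (7).

Now choose $e^{a/12}=1+8L_r/\epsilon$ and use $\rho'\le\rho$. Then (7) gives
$$\mathrm{loss}\le\epsilon\Pr[O\to t]+\tfrac\epsilon2\big(\Pr[s\to t]+\Pr[O\to t]\big),$$
as required. ∎

**Proof of Lemma 9.** Let $T_u(z)=\Pr[D_u(\Gamma)>z]$, and let $\hat T_u$ be its empirical version. With exact values of $D_u$, the trimmed average would equal $\int_0^1(\hat T_u(z)-\zeta)_+\,dz$.

By Fact C and a union bound, $|\hat T_u-T_u|\le\zeta$ everywhere for all $u$, except with probability $\epsilon^2/(2Q)$. Let the calls to Theorem 6 have total failure probability at most $\epsilon^2/(2Q)$ as well. Order statistics are monotone in the sample, so outside these failures
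$$b_u(\mathbf x):=(1-\epsilon)\int_0^1(T_u(z)-2\zeta)_+\,dz-\gamma\ \le\ \hat g_u\ \le\ \int_0^1T_u(z)\,dz=g_u(\mathbf x).$$
The set $\Gamma$ increases stochastically with $\mathbf x$, and $D_u$ is decreasing in $\Gamma$. Hence $b_u$ is nonincreasing.

To verify (1), let $M_u$ be the least $z\ge0$ with $T_u(z)\le\rho$, and put $\mathcal A_u=\{\Gamma:D_u(\Gamma)>M_u\}$. This family is closed under subsets and has probability at most $\rho$. For $z<M_u$ we have $T_u(z)>\rho$, so $T_u(z)-2\zeta\ge(1-\epsilon)T_u(z)$. Therefore
$$b_u(\mathbf x)+\gamma\ge(1-\epsilon)^2\,\mathbb E\min\{D_u(\Gamma),M_u\}\ge(1-\epsilon)^2\Pr[u\in R,\ s\notin R,\ \Gamma\notin\mathcal A_u].$$

Apply Lemma 8 with $O=S^*$. Here $\Pr[S^*\to t]=\mathrm{OPT}$ and $\Pr[s\to t]=\Phi(\mathbf x)\le\mathrm{OPT}$. With $r\gamma\le\epsilon\,\mathrm{OPT}$, this gives (1). Condition (2) is trivial. Finally, $K'=\mathrm{poly}$, and each sample takes time $N\cdot\mathrm{poly}$. ∎

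**Proof of Theorem 10.** By Theorem 2 and Lemmas 7 and 9, a trial takes time $(N+n\phi_i+r\phi_e)\cdot\mathrm{poly}$ and has $\mathbb Ef(S)\ge(1-1/e-20\epsilon)\mathrm{OPT}$.

Since $f(S)\le\mathrm{OPT}$, a trial attains $(1-1/e-21\epsilon)\mathrm{OPT}$ with probability at least $\epsilon$. So some trial attains this value with probability at least $1-\delta/2$. With probability at least $1-\delta/2$, Theorem 6 evaluates all returned bases within $2\epsilon\,\mathrm{OPT}$.

The selected base is therefore a $(1-1/e-O(\epsilon))$-approximation for $f$, and by §2.2 also for $\sigma$. Rescaling $\epsilon$ completes the proof. ∎

**Proof of Corollary 11.** All cases except multi-round IM under LT follow from §2.3. Their constraints are partition matroids, so $\phi_i,\phi_e=O(1)$.

For the remaining case, take $T$ copies of the graph, with edge probabilities rounded as in §2.2 for $\kappa=T|V|$ and $\sigma^l=1$. Let $t$ choose a uniformly random pair $(v,j)$ of a node and a round. Let $f$ be the multi-round objective divided by $T|V|$.

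This is again the probability that $S$ meets a random set. With probability $1/T$ that set is the union of the $T$ walks from the copies of a uniform node, and otherwise it is empty. So §4 applies. Moreover, $\Pr[S\to t]\le Tf(S)$.

In the oracle, give a visit credit 1 if it escapes and no other copy of the walk's starting node $v$ lies in the pointer tree of $s$. Give it credit $\omega/T$ otherwise. The additional test takes constant time after linear preparation. The copies are independent, so
$$g_u\le m_u\le g_u+(\omega/T)q_u .$$
Condition (2) holds for $h_u=(\omega/T)q_u$, because $\sum_u(1-e^{-x_u})q_u=\Pr[s\to t]\le T\Phi(\mathbf x)$. The rest of the proof of Lemma 7 is unchanged.

To evaluate a base $S$, attach $s$ to it as in §5.4. Give a visit to $s$ credit 1 if no copy of $v$ from an earlier round lies in the pointer tree of $s$, and credit $\epsilon/T$ otherwise. Then $f(S)\le m_s\le(1+\epsilon)f(S)$.

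The network has size $O(TN)$, and the smaller credits cost one more factor $T$ in Theorem 6. ∎
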